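# A Short Proof of the Dynamic Regret Bound for Distributed Proximal Gradient Descent over Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of intermittently connected agents is to follow the minimizer of a changing, strongly convex, composite loss. Dixit, Bedi, and Rajawat bounded the dynamic regret of a distributed proximal gradient algorithm for this task by treating the network average as an inexact centralized iterate. This paper proves their theorem by comparing each agent directly with the minimizer. A single identity yields a scalar recursion, and summing the recursion yields the regret bound. No estimate of the disagreement between agents or of the size of the iterates is needed. The bound obtained is also stronger: it holds for every agent, its consensus term is smaller, and its constants do not depend on the network.

**Index Terms.** Consensus, distributed optimization, dynamic regret, proximal gradient method.

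## I. Introduction

Sensor networks and teams of robots often estimate quantities that drift while messages are still in transit. Longer communication gives the agents a better view of their common objective, but that view becomes outdated in the meantime. Dynamic regret measures the combined cost of these two effects.

For static composite problems over time-varying graphs, Chen and Ozdaglar [2] placed several consensus steps between a local gradient step and a proximal step. Dixit, Bedi, and Rajawat [1] carried this scheme over to changing losses, under the name distributed proximal online gradient descent (DP-OGD). Their main result, [1, Theorem 1], is the regret bound

$$
\mathbf{Reg}_T^D\le \mathcal O\big(R_T(1+E_T+C_T)\big),\qquad E_T:=\sum_{k=1}^K k\,\gamma^{S(k)}. \tag{1}
$$

Here $S(k)$ counts the consensus steps in the $k$-th of $K$ iterations, $R_T=S(K)$, $\gamma$ is a mixing rate, and $C_T$ is the path length of the minimizer.

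Earlier analyses of this and neighboring algorithms reach the minimizer through an intermediate point. In [1], as in [2], that point is the network average. The average follows a centralized recursion with a gradient error and a proximal error. These errors are bounded through the disagreement between agents, which is bounded through the norms of the iterates, which in turn are shown to be $\mathcal O(k)$. Later analyses of related online methods [3], [4] also use the network average.

A second approach uses the fixed point of the distributed iteration. One proves contraction toward that point and then separately estimates its distance from the minimizer. This was done for smooth costs by Chen and Sayed [5] and by Larsson and Michelusi [6], and recently for streaming data in [7].

The proof given here needs neither intermediate point. It substitutes the true minimizer into one iteration of DP-OGD and measures how far it moves. That displacement depends only on the mixing error and the local gradients at the minimizer, so it can be bounded without knowing anything about the iterates.

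**Table I. Quantities estimated in addition to the mixing error**

| Reference | Quantities |
|---|---|
| [1] | Error of the average, gradient error, proximal error, disagreement, iterate norms |
| [3] | Error of the average, disagreement, distance to a relaxed solution |
| [4] | Error of the average, two network errors |
| [5]–[7] | Distance to a fixed point, bias of that fixed point |
| This paper | Largest distance from an agent to the minimizer |

The tools themselves are known. The maximum over agents is the block maximum norm used in [5]. Error recursions driven by the local gradients at the optimum are familiar from smooth diffusion methods [8]. Summing a contraction against the path length is the argument of Mokhtari et al. [9]. The mixing estimate combines a positivity argument found in Nedić and Ozdaglar [10] with Doeblin's decomposition, as in [11, Ch. 4].

The contributions are (a) a short, self-contained proof of (1), and (b) an explicit bound for each agent, in which the factor $k$ disappears from $E_T$. Sections II and III recall the problem and the algorithm. Section IV states the results, Section V gives two examples concerning the hypotheses, and Section VI concludes. All proofs are in the appendices.

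*Notation:* Vectors and matrices are bold. Superscripts index agents, and subscripts index slots or iterations. The norm is Euclidean, and $\mathbf J$ is the $N\times N$ matrix with all entries $1/N$.

## II. Problem Formulation

The model is that of [1]. Agents $1,\dots,N$, with $N\ge2$, communicate in slot $t$ over a directed graph with edge set $\mathcal E_t$. Their target is

$$
\mathbf x_t^\star:=\arg\min_{\mathbf x\in\mathcal X_t}\ell_t(\mathbf x),\qquad \ell_t:=\frac1N\sum_{j=1}^N f_t^j+h_t .
$$

Only agent $j$ knows the differentiable, strongly convex function $f_t^j:\mathbb R^n\to\mathbb R$. All agents know the convex regularizer $h_t:\mathbb R^n\to\mathbb R$ and the closed convex set $\mathcal X_t$, which has non-empty interior. Let $g_t$ equal $h_t$ on $\mathcal X_t$ and $+\infty$ elsewhere.

Agent $i$ commits to an action $\mathbf x_t^i$ before the losses of slot $t$ are revealed. The dynamic regret and the path length are

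$$
\mathbf{Reg}_T^D:=\frac1N\sum_{i=1}^N\sum_{t=1}^T\big[\ell_t(\mathbf x_t^i)-\ell_t(\mathbf x_t^\star)\big],\qquad 
C_T:=\sum_{t=1}^{T-1}\|\mathbf x_{t+1}^\star-\mathbf x_t^\star\|.
$$

## III. The Distributed Algorithm

### A. Motivation

For a step-size $\alpha>0$, write $\operatorname{prox}_g^\alpha(\mathbf v):=\arg\min_{\mathbf x}\{g(\mathbf x)+\|\mathbf x-\mathbf v\|^2/(2\alpha)\}$. The minimizer satisfies (see Appendix A)

$$
\mathbf x_t^\star=\operatorname{prox}_{g_t}^\alpha\Big(\sum_{j=1}^N\frac1N\big[\mathbf x_t^\star-\alpha\nabla f_t^j(\mathbf x_t^\star)\big]\Big). \tag{2}
$$

DP-OGD iterates this equation, with the weights $1/N$ replaced by weights that consensus can produce in limited time.

### B. The Distributed Proximal OGD Algorithm

Iteration $k$ starts in slot $t_k$, where $t_1=1$ and $t_{k+1}=t_k+S(k)+2$. It spends one slot on a gradient step, $S(k)$ slots on consensus, and one slot on a proximal step. A hat denotes sampling at $t_k$, so that $\hat{\mathbf x}_k^i=\mathbf x_{t_k}^i$, and likewise for $\hat{\mathbf x}_k^\star$, $\hat f_k^j$, and $\hat g_k$.

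A consensus step in slot $t$ applies a weight matrix $\mathbf A_t$, whose off-diagonal entries vanish outside $\mathcal E_t$. Put $\mathbf Q_k:=\mathbf A_{t_k+S(k)}\cdots\mathbf A_{t_k+1}$, the empty product being the identity. The algorithm is

$$
\hat{\mathbf x}_{k+1}^i=\operatorname{prox}_{\hat g_k}^\alpha\Big(\sum_{j=1}^N Q_k^{ij}\big[\hat{\mathbf x}_k^j-\alpha\nabla\hat f_k^j(\hat{\mathbf x}_k^j)\big]\Big). \tag{3}
$$

Agent $i$ plays $\mathbf x_t^i=\hat{\mathbf x}_k^i$ throughout $t_k\le t<t_{k+1}$.

## IV. Performance Analysis

### A. Preliminaries

Let $K$ be the number of iterations begun by time $T$, so that $t_K\le T<t_{K+1}$. This includes the case $T=\sum_{k=1}^K(S(k)+2)$ treated in [1]. Define the tracking error and the mixing error by

$$
d_k:=\max_i\|\hat{\mathbf x}_k^i-\hat{\mathbf x}_k^\star\|,\qquad 
\sigma_k:=\max_i\sum_{j=1}^N\Big|Q_k^{ij}-\frac1N\Big|.
$$

### B. Assumptions

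The assumptions are numbered as in [1]. In the first three, $t$ and $j$ are arbitrary, and $\mathbf x,\mathbf y$ range over $\mathcal X_t\cup\{\mathbf x_t^1,\dots,\mathbf x_t^N\}$.

**Assumption 1.** $\|\nabla f_t^j(\mathbf x)-\nabla f_t^j(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$.

**Assumption 2.** Both $|f_t^j(\mathbf x)-f_t^j(\mathbf y)|$ and $|h_t(\mathbf x)-h_t(\mathbf y)|$ are at most $M\|\mathbf x-\mathbf y\|$.

**Assumption 3.** $\langle\nabla f_t^j(\mathbf x)-\nabla f_t^j(\mathbf y),\mathbf x-\mathbf y\rangle\ge\mu\|\mathbf x-\mathbf y\|^2$, where $\mu>0$.

In [1] these conditions are stated on $\mathcal X_t$ and applied at the agents' actions. The formulation above makes that use explicit. It adds nothing when the actions are feasible, and Example 1 shows that the actions must be covered when they are not.

**Assumption 4.** There is an integer $B\ge1$ such that, for every integer $q\ge1$, the edges present during the *window* $\{qB,\dots,(q+1)B-1\}$ together form a strongly connected graph.

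**Assumption 5.** Each $\mathbf A_t$ is doubly stochastic. For some $\eta>0$, one has $A_t^{ij}\ge\eta$ whenever $i=j$ or $(i,j)\in\mathcal E_t$.

**Assumption 6.** The sequence $S(k)$ is non-decreasing, and $R_T:=S(K)$ is $o(T)$.

Of Assumption 6, only the inequality $S(k)\le R_T$ for $k\le K$ will be used. As in [1], set

$$
\rho:=\sqrt{1-2\alpha\mu+\alpha^2L^2},\qquad \omega:=\eta^{(N-1)B},\qquad \gamma:=(1-\omega)^{1/B}.
$$

Note that $\rho<1$ when $0<\alpha<2\mu/L^2$.

### C. Regret Bounds

The main step is to compare (3) with (2).

**Lemma 1.** *Under Assumptions 1–3 and 5, every agent $i$ satisfies*

$$
\|\hat{\mathbf x}_{k+1}^i-\hat{\mathbf x}_k^\star\|\le\rho\,d_k+\alpha M\sigma_k .
$$

The proof is in Appendix B. The last term does not involve the iterates, so it remains only to estimate a product of matrices.

**Lemma 2.** *Under Assumptions 4 and 5, $\sigma_k\le8\gamma^{S(k)}$.*

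For this step, [1] cites [10, Proposition 1(b)]. That proposition, restated in [2, Proposition 4], has the rate $(1-\omega)^{1/((N-1)B)}$, which is slower than $\gamma$ for $N\ge3$. Appendix C therefore proves Lemma 2 directly, so that (1) is obtained with the rate stated in [1].

**Theorem 1.** *Let Assumptions 1–6 hold, let $0<\alpha<2\mu/L^2$, and put $F_T:=\sum_{k=1}^K\gamma^{S(k)}$. Then every agent $i$ satisfies*

$$
\sum_{t=1}^T\big[\ell_t(\mathbf x_t^i)-\ell_t(\mathbf x_t^\star)\big]\le\frac{2M(R_T+2)}{1-\rho}\,\big(d_1+8\alpha MF_T+2C_T\big). \tag{4}
$$

*In particular, since $F_T\le E_T$, averaging over the agents gives (1).*

The proof is in Appendix D. As in [1], the $\mathcal O$-notation identifies $R_T$ with $R_T+2$, and it absorbs the initial error and the factor $1/(1-\rho)$. The further condition $\alpha\gg1/T$ of [1] is not needed for (4). The network enters (4) only through $\gamma$.

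The two kinds of schedule considered in [1] are now easy to evaluate, using $K\le T$.

*1) Logarithmically increasing $S(k)$:* Let $S(k)=\lfloor c\log k\rfloor$. Then $R_T\le c\log T$ and $F_T\le\gamma^{-1}\sum_{k\le K}k^{-c\log(1/\gamma)}$. For every fixed $c>1/\log(1/\gamma)$, it follows that

$$
\mathbf{Reg}_T^D\le\mathcal O\big((1+C_T)\log T\big). \tag{5}
$$

Keeping $E_T$ bounded would instead require $c>2/\log(1/\gamma)$.

*2) Constant $S(k)$:* If $S(k)=S$ for all $k$, then $R_T=S$ and $F_T\le T\gamma^S$. The choice $S=\lceil\log T/\log(1/\gamma)\rceil$ gives $F_T\le1$, and (5) holds again.

## V. Examples

Two conventions were taken from the proof in [1]: the hypotheses apply at the agents' actions, and the constant in (1) may depend on $\alpha$. The following examples show that (1) is false without either one. Both use $n=1$ and $f_t^j(x)=x^2/2$, on any admissible network.

**Example 1.** For $t<T$, let $\mathcal X_t=[0,1]$ and $h_t=0$. Let $\mathcal X_T=[1,2]$ and $h_T(x)=H\max\{1-x,0\}$ with $H>0$. On the sets $\mathcal X_t$ alone, Assumptions 1–3 hold with $L=\mu=1$ and $M=2$, and $C_T=1$. Agents that start at $0$ play $0$ in every slot. Their regret is $H-1/2$, which is arbitrarily large.

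**Example 2.** Let $\mathcal X_t=[0,1]$ and $h_t=0$ for all $t$, start all agents at $1$, and take $\alpha=T^{-1/2}$. Use the logarithmic schedule with $c>2/\log(1/\gamma)$, so that $R_T(1+E_T+C_T)=\mathcal O(\log T)$. Here $\hat x_k^i=(1-\alpha)^{k-1}\ge1/e$ for $k\le\sqrt T$, and $K\ge\sqrt T$ for large $T$. The regret is then at least $\lfloor\sqrt T\rfloor/(2e^2)$.

## VI. Conclusion

The regret bound for DP-OGD follows from two facts: an iteration is a contraction, and it nearly fixes the current minimizer. Using them directly removes the network average, the inexact proximal operator, and the growth estimate on the iterates from the analysis. The factor $k$ in $E_T$ came from that growth estimate and disappears with it.

## Appendix A. Preliminaries

Three textbook facts are used; see, for instance, [12].

For a closed proper convex function $g$, the equality $\mathbf p=\operatorname{prox}_g^\alpha(\mathbf v)$ is equivalent to $\mathbf v-\mathbf p\in\alpha\,\partial g(\mathbf p)$. Thus (2) restates the optimality condition $-\frac1N\sum_j\nabla f_t^j(\mathbf x_t^\star)\in\partial g_t(\mathbf x_t^\star)$.

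The proximal operator is non-expansive:

$$
\|\operatorname{prox}_g^\alpha(\mathbf v)-\operatorname{prox}_g^\alpha(\mathbf w)\|\le\|\mathbf v-\mathbf w\|. \tag{6}
$$

For $G(\mathbf x)=\mathbf x-\alpha\nabla f_t^j(\mathbf x)$ and points covered by Assumptions 1 and 3, expanding the square gives

$$
\|G(\mathbf x)-G(\mathbf y)\|^2\le(1-2\alpha\mu+\alpha^2L^2)\|\mathbf x-\mathbf y\|^2=\rho^2\|\mathbf x-\mathbf y\|^2. \tag{7}
$$

Note also that Assumption 2 gives $\|\nabla f_t^j\|\le M$ in the interior of $\mathcal X_t$, and hence on all of $\mathcal X_t$ by continuity.

## Appendix B. Proof of Lemma 1

Write $\mathbf u:=\hat{\mathbf x}_k^\star$ and $G^j(\mathbf x):=\mathbf x-\alpha\nabla\hat f_k^j(\mathbf x)$. By (2), (3), and (6), the distance $\|\hat{\mathbf x}_{k+1}^i-\mathbf u\|$ is at most the norm of

$$
\begin{aligned}
&\sum_jQ_k^{ij}G^j(\hat{\mathbf x}_k^j)-\sum_j\frac1NG^j(\mathbf u)\\
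&\qquad=\sum_jQ_k^{ij}\big[G^j(\hat{\mathbf x}_k^j)-G^j(\mathbf u)\big]-\alpha\sum_j\Big(Q_k^{ij}-\frac1N\Big)\nabla\hat f_k^j(\mathbf u).
\end{aligned}
$$

The identity holds because each row of $\mathbf Q_k$ sums to one, so that $\sum_j(Q_k^{ij}-1/N)\,\mathbf u=\mathbf 0$. By (7), the first term on the right is a convex combination of vectors of norm at most $\rho d_k$. Since $\mathbf u\in\mathcal X_{t_k}$, the second has norm at most $\alpha M\sigma_k$. ∎

## Appendix C. Proof of Lemma 2

Apply the matrices of $N-1$ consecutive windows, in order, to a standard basis vector. Its support never shrinks, because the diagonals are positive. Until the support is full it grows in every window, because strong connectivity supplies an edge $(i,l)$ with $i$ outside the support and $l$ inside. The product of these $(N-1)B$ matrices therefore has only positive entries. Each is at least $\omega$, since every non-zero weight is at least $\eta$.

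Any $NB$ consecutive slots contain $N-1$ consecutive windows, and multiplying on either side by a doubly stochastic matrix only averages entries. So the product $\mathbf W$ over any $NB$ consecutive slots also has all entries at least $\omega$. Hence $N\omega\le1$ and

$$
\mathbf W=N\omega\,\mathbf J+(1-N\omega)\mathbf W',\qquad\text{that is,}\qquad \mathbf W-\mathbf J=(1-N\omega)(\mathbf W'-\mathbf J),
$$

for some doubly stochastic $\mathbf W'$.

Split $\mathbf Q_k$ into $m=\lfloor S(k)/(NB)\rfloor$ such products and a remainder. Doubly stochastic matrices satisfy $\mathbf U\mathbf V-\mathbf J=(\mathbf U-\mathbf J)(\mathbf V-\mathbf J)$. It follows that $\mathbf Q_k-\mathbf J=(1-N\omega)^m(\mathbf P-\mathbf J)$ with $\mathbf P$ doubly stochastic. The absolute row sums of $\mathbf P-\mathbf J$ are at most $2$, so Bernoulli's inequality gives

$$
\sigma_k\le2(1-N\omega)^m\le2(1-\omega)^{Nm}\le2(1-\omega)^{S(k)/B-N}\le8\gamma^{S(k)}.
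$$

The last step uses $(1-\omega)^{N}\ge(1-1/N)^N\ge1/4$. ∎

## Appendix D. Proof of Theorem 1

Let $c_k$ be the sum of $\|\mathbf x_{t+1}^\star-\mathbf x_t^\star\|$ over $t_k\le t<\min\{t_{k+1},T\}$, so that $\sum_{k=1}^Kc_k=C_T$. Lemmas 1 and 2 and the triangle inequality give

$$
d_{k+1}\le\rho\,d_k+8\alpha M\gamma^{S(k)}+c_k\qquad(1\le k<K).
$$

Summing over $k$ and rearranging,

$$
(1-\rho)\sum_{k=1}^Kd_k\le d_1+8\alpha MF_T+C_T. \tag{8}
$$

Iteration $k$ occupies at most $R_T+2$ slots. In each such slot $t\le T$ we have $\|\mathbf x_t^i-\mathbf x_t^\star\|\le d_k+c_k$. By Assumption 2,

$$
\sum_{t=1}^T\big[\ell_t(\mathbf x_t^i)-\ell_t(\mathbf x_t^\star)\big]\le2M(R_T+2)\Big(\sum_{k=1}^Kd_k+C_T\Big).
$$

Substituting (8) and using $C_T\le C_T/(1-\rho)$ proves (4). ∎
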